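# Robust Correlation Clustering on General Graphs Without Extra Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust-Correlation-Clustering, introduced by Devvrit, Krishnaswamy and Rajaraman, one deletes at most $m$ vertices of a signed graph and clusters the rest so as to minimize the weight of disagreements. Unless P = NP, a polynomial-time algorithm with a finite ratio must exceed the budget $m$. On general graphs, the known $O(\log n)$-approximation deletes $O(m\log^2 n)$ vertices.

We give a randomized $O(\log n)$-approximation on general weighted graphs that deletes *at most $m$ vertices* and runs in time $2^{\mathrm{poly}(m)}$ times a polynomial. More generally, within this time any polynomial-time $\alpha$-approximation for correlation clustering without outliers yields ratio $(1+\varepsilon)\alpha+O(\log(2m/\varepsilon))$. The special case of optimum zero is the fixed-parameter tractability of Vertex Multicut. Our algorithm needs no bound on the number of disagreements.

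The main step is a compression theorem: a solution with $k>m$ outliers can be converted, in randomized time fixed-parameter in $k$ and $\varepsilon$, into one with at most $m$ outliers at an additional cost of at most $(4+\varepsilon)\mathsf{Opt}$. We also give a polynomial-time $O(\log n)$-approximation that deletes $O(m\log 2m)$ vertices.

**Keywords and phrases** Correlation Clustering, Outliers, Multicut, Parameterized Approximation, Flow Augmentation

## 1 Introduction

Correlation clustering [5] groups objects using only pairwise judgments of similarity and dissimilarity. A few unreliable objects can account for most of the inconsistency in such data. Devvrit, Krishnaswamy and Rajaraman [11] therefore proposed letting the algorithm discard a prescribed number of them. We study the general form of their problem, in which pairs may be weighted or unlabeled.

▶ **Problem 1** (Robust-Correlation-Clustering on General Graphs). *An instance $\mathcal I$ consists of an $n$-vertex graph $(V,E_+\,\dot\cup\,E_-)$, positive integer edge weights $w$, and a budget $m$. A solution is a set $D\subseteq V$ of outliers with a partition of $V\setminus D$. Its cost is the weight of the $+$ edges joining different clusters plus that of the $-$ edges inside clusters. The goal is to find the minimum cost $\mathsf{Opt}$ of a solution with $|D|\le m$.*

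The case $m=0$ is Correlation-Clustering. It is equivalent to Minimum-Multicut and has an $O(\log n)$-approximation [7, 10, 12]. When $m$ is part of the input, every finite ratio is NP-hard to achieve [11]. This led [11] to *$(a,b)$ bi-criteria approximations*, which have cost at most $a\cdot\mathsf{Opt}$ and delete at most $bm$ vertices. They obtained $(O(\log n),O(\log^2n))$ on general graphs and asked whether the second factor is necessary.

The hardness proof needs many outliers, whereas the problem is motivated by data with few. For small $m$ one would like to keep the budget without trying all $n^{O(m)}$ outlier sets. This is possible for $k$-median and $k$-means, where outliers can be eliminated in fixed-parameter time at almost no loss in the ratio [2].

For correlation clustering there are two obstacles. First, deciding whether $\mathsf{Opt}=0$ is exactly Vertex Multicut, whose fixed-parameter tractability was a long-standing question until [6, 17]. Second, the algorithms for that problem need the *entire* cut to be small. In Problem 1 the $m$ vertices may separate anything only in combination with arbitrarily many edges.

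### 1.1 Our Results

We show that both obstacles can be overcome. Throughout, $0<\varepsilon\le1$, and $|\mathcal I|$ is the input length. Our randomized algorithms always respect the stated number of outliers, and meet the cost bound with probability at least $2/3$.

▶ **Theorem 2.** *Suppose that Correlation-Clustering has a polynomial-time $\alpha$-approximation on general weighted graphs with at most $n$ vertices. Then for $m\ge 1$ a randomized algorithm finds, in time $2^{\mathrm{poly}(m)}\mathrm{poly}(|\mathcal I|,1/\varepsilon)$, a solution with at most $m$ outliers and cost at most*
$$\big((1+\varepsilon)\alpha+O(\log(2m/\varepsilon))\big)\,\mathsf{Opt}.$$
*In particular, there is an $O(\log n)$-approximation with at most $m$ outliers in time $2^{\mathrm{poly}(m)}\mathrm{poly}(|\mathcal I|)$.*

The additive loss does not depend on $n$. If $\alpha$ grows with $n$, this loss is at most $\varepsilon\alpha$ unless $n$ is bounded in terms of $m$ and $\varepsilon$, and then exhaustive search suffices. Rescaling $\varepsilon$ gives the following.

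▶ **Corollary 3.** *If $\alpha=\alpha(n)$ in Theorem 2 is computable, nondecreasing and unbounded, then ratio $(1+\varepsilon)\alpha$ is achievable with at most $m$ outliers in randomized time $f(m,\varepsilon)\,\mathrm{poly}(|\mathcal I|)$.*

The Unique Games Conjecture excludes a bounded $\alpha$ [8]. In this sense, outliers cost nothing in approximability on general graphs once fixed-parameter time is allowed. Exponential dependence on $m$ is needed under the randomized Exponential Time Hypothesis, by the Vertex Cover reduction of [11].

Theorem 2 has two ingredients. The first lowers the outlier factor of [11] from $O(\log^2n)$ to $O(\log 2m)$, which answers their question.

▶ **Theorem 4.** *For $\alpha$ as in Theorem 2 and $m\ge1$, there is a polynomial-time bi-criteria $\big((1+\varepsilon)\alpha+O(\log(2m/\varepsilon)),\ 16\ln(16m)\big)$-approximation. In particular, there is an $(O(\log n),O(\log 2m))$-approximation.*

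The second is our main technical result. It removes the surplus outliers of *any* solution.

▶ **Theorem 5** (Compression). *Given a solution with $k>m$ outliers and cost $c$, a randomized algorithm finds, in time $(2/\varepsilon)^{\mathrm{poly}(k)}\mathrm{poly}(|\mathcal I|)$, a solution with at most $m$ outliers and cost at most $c+(4+\varepsilon)\mathsf{Opt}$.*

Theorem 2 follows by applying Theorem 5, with $\varepsilon=1$, to the output of Theorem 4. Since compression loses only an absolute constant, it also preserves constant ratios.

▶ **Theorem 6.** *If the positive graph $(V,E_+)$ excludes a fixed minor, there is a randomized $O(1)$-approximation with at most $m$ outliers in time $2^{\mathrm{poly}(m)}\mathrm{poly}(|\mathcal I|)$. The negative edges may be arbitrary.*

Under the Unique Games Conjecture, the constant $4$ in Theorem 5 cannot be replaced by one below $2$ (Appendix A). We do not determine the best constant, and we have not optimized the polynomials in the exponents.

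### 1.2 Related Work

On complete graphs, [11] gives a $(6,6)$-approximation. Minimizing the outliers needed for cost zero on complete graphs is Cluster Vertex Deletion, which has a 2-approximation [4]. Zhou, Zhang and Guo [19] give a parameterized constant-factor approximation for correlation clustering when few vertices cover the unlabeled pairs. Their problem has no outliers.

Multicut is fixed-parameter tractable in the size of the cut [6, 17]; see [9] for a recent faster algorithm. Closest to Theorem 5 is the weighted Multicut algorithm of Kim, Masařík, Pilipczuk, Sharma and Wahlström [16]. All of these algorithms count every deleted vertex and edge in the parameter.

We use the directed flow augmentation of Kim, Kratsch, Pilipczuk and Wahlström [14] as a black box. Our encoding by graph copies and forbidden pairs builds on [16], and our final 2-SAT step is related to the treatment of coupled cuts in [15]. The initial guesses in Section 5 are the usual ones of iterative compression [17, 18]. Theorem 4 adapts region growing [12]. Anand, Lee, Long and Saranurak [3] likewise start a parameterized Multicut algorithm from an LP rounding whose loss is logarithmic in the parameter. The main new tools are Lemmas 15 and 17, which control the unbounded part of the cut.

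### 1.3 Paper Outline

Section 2 restates the problem as a cut problem, and Section 3 proves Theorem 4. Section 4 develops tools for directed networks, which Section 5 uses to prove Theorem 5. Appendix A proves Theorem 6 and the lower bound.

## 2 Robust-Correlation-Clustering as a Cut Problem

▶ **Problem 7** (Robust-Multicut). *We are given an undirected graph $G$ with positive integer edge weights, a set of vertex pairs called demands, and a budget $m$. A demand path is a path joining the two vertices of a demand. A vertex set $D$ and an edge set $F$ form a solution if $G-D-F$ has no demand path. The goal is to minimize $w(F)$ subject to $|D|\le m$.*

We use the reduction of [10]. Start with $(V,E_+)$. For each negative edge $e=uv$, attach a new leaf $\hat e$ to $u$ by an edge of weight $w_e$, and add the demand $\{\hat e,v\}$. Call the resulting graph $G$.

▶ **Lemma 8.** *A solution of either instance can be efficiently converted into a solution of the other without increasing the cost or the number of deleted vertices.*

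**Proof.** Given a clustering, let $F$ consist of its disagreeing positive edges and the leaf edges of its disagreeing negative edges. Each component of $G-D-F$ meets at most one cluster. If a component contained $\hat e$ and $v$, then $u$ and $v$ would share a cluster, so the leaf edge would be in $F$, a contradiction.

Conversely, given $(D,F)$, replace each new leaf in $D$ by its neighbor. This isolates the leaf, so we still have a solution. Cluster $V\setminus D$ by the components of $G-D-F$. Every disagreeing positive edge lies in $F$, and so does the leaf edge of every disagreeing negative edge. ◀

Consider an induced subgraph of $G$, and discard the new leaves that are isolated or in no demand. What remains is the cut instance of a subgraph of the signed graph. So the $\alpha$-approximation of Theorem 2 applies to every induced subgraph of $G$ with budget zero. From now on we work with Problem 7.

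## 3 Robust-Correlation-Clustering on General Graphs: A Bi-criteria Algorithm

We use the following relaxation, which can be solved with a shortest-path separation oracle:

$$\begin{aligned}\text{minimize}\quad&\sum_e w_ez_e\\ \text{s.t.}\quad&\sum_{v\in V(P)}y_v+\sum_{e\in E(P)}z_e\ge1&&\text{for every demand path }P,\\ &\sum_v y_v\le m,\qquad y,z\ge0.\end{aligned}\tag{LP}$$

Let $(y,z)$ be an optimal solution, of value $L\le\mathsf{Opt}$, and put $\theta=\varepsilon L/m$. We grow regions only around vertices that may be useful as outliers. Only $O(m/\varepsilon)$ regions are needed, and the algorithm without outliers handles the rest.

### 3.1 Rounding Algorithm

Fix a vertex set $U$ and a center $x\in U$. Let $d(v)$ be the least length of an $x$–$v$ path in $G[U]$, where the length counts $z$ on all edges and $y$ on all vertices except $v$. For $\rho>0$ define
$$B(\rho)=\{v:d(v)+y_v<\rho\},\qquad S(\rho)=\{v:d(v)<\rho\le d(v)+y_v\}.$$
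Let $\partial(\rho)$ be the set of edges from $B(\rho)$ to $U\setminus(B(\rho)\cup S(\rho))$. The center always lies in $B(\rho)\cup S(\rho)$. For $\rho\le1/2$, the LP constraints imply that $B(\rho)$ contains no demand. Put
$$\mathrm{vol}_y(\rho)=\int_0^\rho|S(r)|\,dr,\qquad \mathrm{vol}_z(\rho)=\int_0^\rho w(\partial(r))\,dr.$$
A vertex $v$ lies in $S(r)$ for an interval of length at most $y_v$, and an edge $e$ lies in $\partial(r)$ for an interval of length at most $z_e$. Hence
$$\mathrm{vol}_y(\rho)\le\sum_{v\in B(\rho)\cup S(\rho)}y_v,\qquad \mathrm{vol}_z(\rho)\le\sum_{e\in E(G[U]):\,e\cap B(\rho)\ne\emptyset}w_ez_e.\tag{1}$$
Call $x$ *light* if $\mathrm{vol}_y(1/4)\le1/8$ and $\mathrm{vol}_z(1/4)\le\theta/8$, and *heavy* otherwise.

**Algorithm 1** Carve$(G,m,\varepsilon)$.

1. Set $U=V(G)$, $X=\emptyset$ and $F=\emptyset$.
2. While $U$ has a heavy center, choose a radius $\rho$ for it by Lemma 10. Add $S(\rho)$ to $X$ and $\partial(\rho)$ to $F$. Remove $B(\rho)\cup S(\rho)$ from $U$.
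3. Run the $\alpha$-approximation on $G[U]$ with budget zero, and add its edges to $F$.
4. Return $(X,F)$.

### 3.2 Analysis

**Proof of Theorem 4.** Each set $B(\rho)$ from Step 2 contains no demand and is a union of components of $G-X-F$. So $(X,F)$ is a solution.

By (1), the volumes of the chosen regions sum to at most $m$ and $L$, respectively. Each center is heavy and each radius is at least $1/4$, so there are at most $8m+8m/\varepsilon\le16m/\varepsilon$ regions. Lemma 10 now gives $|X|\le16m\ln(16m)$. It also bounds the weight cut in Step 2 by
$$16\ln(1+m/\varepsilon)\,(L+16m\theta/\varepsilon)=O(\log(2m/\varepsilon))\,L.$$
By Lemma 9, Step 3 costs at most $(1+\varepsilon)\alpha\,\mathsf{Opt}$. ◀

▶ **Lemma 9.** *If every vertex of $U$ is light, then $G[U]$ has a solution with no outliers and cost at most $(1+\varepsilon)\mathsf{Opt}$.*

**Proof.** For a light center $x$, the radii in $(0,1/4]$ with $S(\rho)=\emptyset$ have measure at least $1/8$. One of them therefore has $w(\partial(\rho))\le\theta$. Thus $x$ lies in a demand-free set whose edge boundary in $G[U]$ weighs at most $\theta$.

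Let $(D^*,F^*)$ be an optimal solution. Cut $F^*$ together with these boundaries for all $x\in D^*\cap U$. A demand path avoiding $F^*$ visits such an $x$ and must cross its boundary. The cost is at most $\mathsf{Opt}+m\theta$. ◀

▶ **Lemma 10.** *For any center, one can efficiently find $\rho\in[1/4,1/2]$ with*
$$|S(\rho)|\le16\ln(16m)\,\mathrm{vol}_y(\rho),\qquad w(\partial(\rho))\le16\ln(1+m/\varepsilon)\,(\mathrm{vol}_z(\rho)+\theta).$$

**Proof.** We bound the measure of three sets of radii.

- The radii with $S(\rho)\neq\emptyset$ and $\mathrm{vol}_y(\rho)\le1/16$ have measure at most $1/16$.
- Over the radii with $\mathrm{vol}_y(\rho)>1/16$, the integral of $|S|/\mathrm{vol}_y$ is at most $\ln(16m)$. So those among them that violate the first inequality have measure at most $1/16$.
- If $L>0$, the integral of $w(\partial)/(\mathrm{vol}_z+\theta)$ is at most $\ln(1+m/\varepsilon)$. So the second inequality fails on measure at most $1/16$. If $L=0$, then $\partial(\rho)$ is always empty.

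Since $3/16<1/4$, a suitable radius exists. The sets $S$ and $\partial$ are constant on each of polynomially many intervals $(r,r']$, and the volumes are nondecreasing. It therefore suffices to test the right endpoints and $1/2$. ◀

## 4 Cuts with a Small Exact Part and a Large Approximate Part

In this section $\Gamma$ is a digraph with source $s$ and sink $t$. A *cut* is a set of arcs meeting every $s$–$t$ path, and *minimal* refers to inclusion.

▶ **Definition 11** (Lanes). *A system of lanes consists of pairwise disjoint nonempty sequences of distinct arcs $(e_{a,1},\dots,e_{a,n_a})$, for $a=1,\dots,r$. A position $p$ chooses an index $p_a\in\{1,\dots,n_a\}$ in each lane, and selects the arcs $Z(p)=\{e_{a,p_a}:1\le a\le r\}$. An arc $e_{a,j}$ is early if $j<p_a$ and late if $j>p_a$.*

*The lanes display a cut $Z$ at $p$ if $Z=Z(p)$ and, in $\Gamma-Z$, both ends of each early arc are reachable from $s$ and both ends of each late arc can reach $t$.*

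### 4.1 Recap of Flow Augmentation [14]

We need Theorem 3.1 of [14] only for minimal cuts, where it gives the following.

▶ **Theorem 12** ([14]). *Given $\Gamma$ and $q\ge2$, a randomized polynomial-time algorithm outputs a set $A$ of new arcs and a family of $s$–$t$ paths in $\Gamma+A$, no two sharing an arc of $\Gamma$. For each minimal cut $Z$ with $|Z|\le q$, the following hold together with probability $2^{-O(q^4\log q)}$:*

- *the same nodes are reachable from $s$ in $\Gamma-Z$ and in $(\Gamma+A)-Z$;*
- *there are $|Z|$ paths, each containing exactly one arc of $Z$.*

▶ **Lemma 13.** *Given $\Gamma$ and $q\geq2$, one can sample in polynomial time at most $q$ lanes that display any fixed minimal cut $Z$ with $|Z|\le q$ with probability $2^{-O(q^4\log q)}$.*

**Proof.** If there is no $s$–$t$ path, output no lanes. Otherwise apply Theorem 12 independently to $\Gamma$ and to its reverse, and read all paths from $s$ to $t$. Match the two families at random. With the stated probability, both calls succeed and any two matched paths $P,Q$ share an arc of $Z$. In $\Gamma-Z$, the nodes before this arc on $P$ are reachable from $s$, and the nodes after it on $Q$ can reach $t$.

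Among the arcs of $\Gamma$ common to $P$ and $Q$, keep $e$ unless some common arc precedes $e$ on $P$ and follows $e$ on $Q$. The arc of $Z$ is kept, because $Z$ is a cut. The kept arcs have the same order on both paths, and in this order they form the required lane. ◀

### 4.2 Making the Residual Cut Value Uniform

Now let some arcs of $\Gamma$ be *soft*, with capacities $c(e)$. The other arcs are *hard* and have a common finite capacity $\Lambda$. Fix a system of lanes.

Form a network $N$ by removing each lane arc $e$ and adding two nodes $s_e,t_e$, with hard arcs $s_e\to\mathrm{head}(e)$ and $\mathrm{tail}(e)\to t_e$. For $1\le a\le r$ put
$$S_a(p)=\{s_e:e\text{ is early in lane }a\},\qquad T_a(p)=\{t_e:e\text{ is late in lane }a\}.$$
Add a dummy coordinate with $n_0=p_0=1$, $S_0=\{s\}$ and $T_0=\{t\}$. Write $S^a=S_0\cup\dots\cup S_a$ and $T^b=T_0\cup\dots\cup T_b$, with $S^{-1}=T^{-1}=\emptyset$.

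Let $\lambda(S,T)$ be the least capacity leaving a node set of $N$ that contains $S$ and avoids $T$. Define
$$g_{a,b}(p)=\lambda(S^a(p),T^b(p)),\qquad g=g_{r,r}.$$
In particular, $g_{-1,b}=g_{a,-1}=0$.

▷ **Claim 14.** If $g(p)<\Lambda$, one can efficiently find a set $\Psi$ of soft arcs such that $c(\Psi)\le g(p)$ and $Z(p)\cup\Psi$ is a cut of $\Gamma$.

*Proof.* Let $\Psi$ be the arcs of a minimum cut attaining $g(p)$. They are all soft. On any $s$–$t$ path avoiding $Z(p)$, take the first late arc, or $t$ if there is none. Take the last early arc before it, or $s$ if there is none. The segment between them gives an $S^r(p)$–$T^r(p)$ path in $N$, so it meets $\Psi$. ◁

A *rule* is an implication "$p_a\ge j\Rightarrow p_b\ge\ell$", where $1\le j\le n_a+1$ and $1\le\ell\le n_b+1$. A *lattice* is the set of positions satisfying a list of rules. It is closed under coordinatewise maximum and minimum. It is also described by a 2-CNF formula in the Boolean variables $[p_a\ge j]$. To write this formula, we add to the rules the clauses saying that $[p_a\ge1]$ is true, that $[p_a\ge n_a+1]$ is false, and that $[p_a\ge j+1]$ implies $[p_a\ge j]$.

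The number of positions can be exponential in $r$ with base $|\Gamma|$, so we cannot evaluate $g$ on all of them. The next lemma traps an unknown position in a lattice on which $g$ is uniformly small or uniformly large.

▶ **Lemma 15.** *Given $0<\delta\le\mu$, one can sample in polynomial time a lattice $\mathcal L$ labeled low or high, with the following properties.*

- *If $\mathcal L$ is low, then $g\le\mu+\delta$ throughout $\mathcal L$.*
- *If $\mathcal L$ is high, then $g\ge\mu-\delta$ throughout $\mathcal L$.*
- *Each fixed position lies in $\mathcal L$ with probability at least $(2\cdot25^r\mu/\delta+2)^{-(r+1)^2}$.*

The proof rests on the following fact. Once $g_{a-1,b}$ and $g_{a,b-1}$ are almost constant, $g_{a,b}$ is almost a monotone function of two coordinates. Write $(j,\ell)\preceq(j',\ell')$ if $j\le j'$ and $\ell\ge\ell'$.

▷ **Claim 16.** Suppose that $g_{a-1,b}$ and $g_{a,b-1}$ each vary by at most $\omega$ on a lattice $\mathcal L$. If $p,p'\in\mathcal L$ and $(p_a,p_b)\preceq(p'_a,p'_b)$, then $g_{a,b}(p)\le g_{a,b}(p')+2\omega$.

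*Proof.* Submodularity of cut capacity gives
$$\lambda(S,T)+\lambda(S',T')\ge\lambda(S\cup S',T\cap T')+\lambda(S\cap S',T\cup T').\tag{2}$$
Let $p^\vee\in\mathcal L$ be the coordinatewise maximum of $p$ and $p'$. Then $p^\vee_b=p_b$ and $p^\vee_a=p'_a$. Raising a position enlarges its source sets and shrinks its sink sets.

Apply (2) to $(S^a(p^\vee),T^b(p^\vee))$ and $(S^a(p),T^{b-1}(p))$. Since $T_b(p^\vee)=T_b(p)$, we get
$$g_{a,b}(p^\vee)+g_{a,b-1}(p)\ge g_{a,b-1}(p^\vee)+g_{a,b}(p).$$
Apply (2) to $(S^a(p'),T^b(p'))$ and $(S^{a-1}(p^\vee),T^b(p^\vee))$. Since $S_a(p')=S_a(p^\vee)$, we get
$$g_{a,b}(p')+g_{a-1,b}(p^\vee)\ge g_{a,b}(p^\vee)+g_{a-1,b}(p').$$
Hence $g_{a,b}(p)\le g_{a,b}(p^\vee)+\omega\le g_{a,b}(p')+2\omega$. ◁

**Proof of Lemma 15.** Put $\eta=\delta/(2\cdot25^r)$. Divide $[0,\mu]$ into $\lceil\mu/\eta\rceil$ buckets of length at most $\eta$, and let $(\mu,\infty)$ be one more bucket. Start with all positions, and process the pairs $(a,b)\in\{0,\dots,r\}^2$ in order of $a+b$. We maintain that each processed $g_{a,b}$ varies by at most $5^{a+b+1}\eta$ on the current lattice.

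When we reach $(a,b)$, Claim 16 applies with $\omega=5^{a+b}\eta$, and $2\omega\le\delta$. For each value $(j,\ell)$ that $(p_a,p_b)$ takes in the current lattice, find a representative position by 2-SAT and evaluate $g_{a,b}$ there. Choose a bucket uniformly at random, and *mark* the pairs whose representative has its value in that bucket. Consider two conditions on $p$:

(i) $(p_a,p_b)\succeq$ some marked pair;

(ii) $(p_a,p_b)\preceq$ some marked pair.

Both can be imposed by rules, also when $a=b$. The pairs $(j,\ell)$ failing (i) are closed downward under $\preceq$, and for each of them we add "$p_b\ge\ell\Rightarrow p_a\ge j+1$". The pairs failing (ii) are closed upward, and for each of them we add "$p_a\ge j\Rightarrow p_b\ge\ell+1$".

If the bucket is $(\mu,\infty)$, impose (i) and stop with label high. By Claim 16, every remaining position has $g\ge g_{a,b}\ge\mu-2\omega$.

Otherwise impose (i) and (ii). By Claim 16, all remaining values of $g_{a,b}$ lie within $2\omega$ of the bucket. They vary by at most $4\omega+\eta\le5\omega$, which maintains the invariant. If we finish $(r,r)$ in this way, then $g\le\mu+\delta$ on the lattice, and we output label low.

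A fixed position survives a step whenever the chosen bucket is that of its own representative. There are at most $(r+1)^2$ steps and at most $\mu/\eta+2$ buckets. ◀

### 4.3 One Random Sample for All Positions

▶ **Lemma 17.** *Suppose that $g\ge\gamma>0$ on a lattice $\mathcal L$. One can sample in polynomial time a set $P$ of arcs of $N$ such that:*

- *for every $p\in\mathcal L$, the set $P$ contains a path from $S^r(p)$ to $T^r(p)$;*
- *each soft arc $e$ lies in $P$ with probability at most $c(e)/\gamma$.*

**Proof.** Add to $N$ a node $\langle a,j\rangle$ for each variable $[p_a\ge j]$, and add the following arcs of infinite capacity:

- $s\to\langle a,1\rangle$, $\ \langle a,j+1\rangle\to\langle a,j\rangle$ and $\langle a,n_a+1\rangle\to t$;
- $\langle a,j\rangle\to\langle b,\ell\rangle$ for each rule "$p_a\ge j\Rightarrow p_b\ge\ell$";
- $\langle a,j+1\rangle\to s_e$ and $t_e\to\langle a,j\rangle$ for each lane arc $e=e_{a,j}$.

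Consider the source side of an $s$–$t$ cut of finite capacity. By the first two groups of arcs, its new nodes are $\{\langle a,j\rangle:j\le p_a\}$ for some $p\in\mathcal L$. By the third group, it contains $S^r(p)$ and avoids $T^r(p)$. Its capacity is therefore at least $\gamma$.

So there is a flow of value $\gamma$. Decompose it into paths, choose one with probability proportional to its flow, and let $P$ be its arcs in $N$. This gives the second property.

For the first, fix $p\in\mathcal L$. Call $s$ and the nodes $\langle a,j\rangle$ with $j\le p_a$ *true*. Call $t$ and the other new nodes *false*. The chosen path has a segment from a true node to a false node with no true or false node inside it. No added arc goes directly from a true node to a false one. The segment therefore enters $N$ at $s$ or at some $s_e$ with $e$ early, and leaves $N$ at $t$ or at some $t_e$ with $e$ late. ◀

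## 5 Robust-Correlation-Clustering on General Graphs: Meeting the Budget

We now prove Theorem 5. Let $(X_0,F_0)$ be the given solution, with $|X_0|\le k$, and fix an optimal solution $(D^*,F^*)$.

Remove $F_0$ from $G$. Guess $X_0\cap D^*$, delete these vertices, and reduce $m$ accordingly. These edges and vertices will be added to the output. We keep the names $G,D^*,F^*,m$ for what remains, and put $X=X_0\cap V(G)$. Then
$$\text{every demand path of }G\text{ meets }X,\qquad X\cap D^*=\emptyset.\tag{3}$$
Let $A_1,\dots,A_h$ be the components of $G-D^*-F^*$ that meet $X$. Guess the sets $X_i=X\cap A_i$. There are $2^{O(k\log 2k)}$ choices in all.

Finally, guess $W$ with $\mathsf{Opt}\le W\le(1+\varepsilon)\mathsf{Opt}$, or $W=1/8$ if $\mathsf{Opt}=0$. We try all guesses and analyze the correct one. Set
$$q=2k^2,\qquad\delta=\varepsilon W,\qquad\mu=4W+2\delta,\qquad\Lambda=8W.$$

### 5.1 The Network

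The digraph $\Gamma^+$ has a source $s$ and one *layer* for each $i\in\{1,\dots,h\}$. Layer $i$ contains:

- for each vertex $v$, a hard arc $v_i^{\rm in}\to v_i^{\rm out}$, called a *switch* of $v$;
- for each edge $uv$, soft arcs $u_i^{\rm out}\to v_i^{\rm in}$ and $v_i^{\rm out}\to u_i^{\rm in}$ of capacity $w_{uv}$;
- for each $x\in X_i$, a hard arc $s\to x_i^{\rm in}$.

The following pairs of nodes are *conflicts*:
$$\{u_i^{\rm out},v_i^{\rm out}\}\ \text{ for each demand }\{u,v\}\text{ and each }i,\qquad\{v_i^{\rm out},v_{i'}^{\rm in}\}\ \text{ for each }v\text{ and }i\ne i'.$$

Let $\Gamma^-$ be a disjoint copy of $\Gamma^+$ with all arcs reversed. Write $\bar\xi$ for the copy of a node $\xi$, and put $t=\bar s$. The copies of the switches of $v$ are also called switches of $v$. The network $\Gamma$ consists of $\Gamma^+$, $\Gamma^-$, and hard arcs $\xi\to\bar\zeta$ and $\zeta\to\bar\xi$ for each conflict $\{\xi,\zeta\}$.

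A set of arcs of $\Gamma^+\cup\Gamma^-$ is *symmetric* if it is closed under exchanging an arc with its copy. A symmetric set is a cut if and only if, after its removal, the nodes of $\Gamma^+$ reachable from $s$ include no conflict.

Let $Z^*$ consist of all switches of vertices in $D^*$, so $|Z^*|\le q$. Let $\Phi$ consist of the arcs $u_i^{\rm out}\to v_i^{\rm in}$ with $u\in A_i$ and $v\notin A_i\cup D^*$, together with their copies.

▷ **Claim 18.** (a) $Z^*\cup\Phi$ is a cut of $\Gamma$, and $c(\Phi)\le4W$.

(b) If a cut of $\Gamma$ consists of switches of vertices in $D$ and soft arcs arising from edges in $F$, then $(D,F)$ is a solution.

*Proof.* (a) After the removal, $v_i^{\rm out}$ is reachable only if $v\in A_i$, and $v_i^{\rm in}$ only if $v\in A_i\cup D^*$. These nodes include no conflict. Every arc of $\Phi$ arises from an edge of $F^*$, and each endpoint of such an edge accounts for at most two arcs.

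(b) Suppose that $G-D-F$ has a demand path from $u$ to $v$. By (3) it contains some $x\in X_i$. Its two halves lift to paths from $s$ to $u_i^{\rm out}$ and to $v_i^{\rm out}$. The first path, a conflict arc, and the copy of the second path form an $s$–$t$ path avoiding the cut. ◁

### 5.2 Compression Algorithm

The algorithm grows a symmetric set $H$ of soft arcs. Call $H$ *safe* if $H\cap\Phi=\emptyset$. Let $\Gamma_H$ be the subgraph formed by the hard arcs and $H$.

When $H$ is safe, the optimal outliers alone cut $\Gamma_H$, so flow augmentation applies there. We then use Lemma 15 to examine the rest of $\Gamma$. Either a cheap set of soft arcs completes the cut, or more flow remains than $\Phi$ can carry. In the second case a sample of this flow has a fair chance of being safe, and adding it to $H$ makes progress.

**Algorithm 2** Compress.

Set $H=\emptyset$ and repeat the following round at most $(q+1)^2+1$ times. Abandon the run if a step cannot be carried out.

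1. Sample lanes in $\Gamma_H$ by Lemma 13.
2. For each lane, choose at random a layer and a side ($\Gamma^+$ or $\Gamma^-$), and keep only its switches from that layer and side. Give each lane one of $m$ colors at random.
3. Apply Lemma 15 to these lanes in the full network $\Gamma$, obtaining $\mathcal L$.
4. If $\mathcal L$ is high, sample $P$ by Lemma 17 with $\gamma=\mu-\delta$. Add the soft arcs of $P$ and their copies to $H$.
5. If $\mathcal L$ is low, use Lemma 21 to find $p\in\mathcal L$ in which lanes of equal color select switches of the same vertex. Return the selected vertices and the edges underlying the set $\Psi$ of Claim 14.

### 5.3 Analysis

**Proof of Theorem 5.** Suppose that $H$ is safe at the start of a round. By Lemma 19, we can fix a symmetric minimal cut $Z\subseteq Z^*$ of $\Gamma_H$. Call the round *good* if the following hold.

- After Step 2, the lanes display $Z$ in $\Gamma_H$ at some position $p^\circ$.
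- Two lanes have the same color exactly when their arcs in $Z$ are switches of the same vertex.
- $p^\circ\in\mathcal L$.
- If Step 4 is executed, then $P\cap\Phi=\emptyset$.

Removing arcs outside $Z$ from the lanes preserves display. So the first two conditions hold with probability at least $2^{-O(q^4\log q)}q^{-q}$. Given them, Lemma 15 bounds the probability of the third, with $r\le q$ and $\mu/\delta\le6/\varepsilon$. Given all three, the fourth fails with probability at most
$$c(\Phi)/\gamma\le4/(4+\varepsilon)\le1-\varepsilon/5.$$
Thus, whatever the history, a round that starts with a safe $H$ is good with probability $(\varepsilon/2)^{\mathrm{poly}(k)}$. A good round keeps $H$ safe, because $\Phi$ is symmetric. Hence all rounds of a run are good with probability $(\varepsilon/2)^{\mathrm{poly}(k)}$.

In that event, Lemma 20 shows that some round is low, and Lemma 21 shows that Step 5 then finds a position $p$. At most $m$ vertices are selected, and
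$$g(p)\le\mu+\delta=(4+3\varepsilon)W<\Lambda.$$
By Claims 14 and 18(b), the output is a solution of cost at most $(4+3\varepsilon)W$. If $\mathsf{Opt}>0$, this is at most $(4+10\varepsilon)\mathsf{Opt}$. If $\mathsf{Opt}=0$, the cost is an integer below $1$ and is therefore zero.

Each run takes polynomial time. Perform $(2/\varepsilon)^{\mathrm{poly}(k)}$ runs for each initial guess, add back $F_0$ and the guessed vertices, and return the cheapest solution within budget. If there is none, cut all edges. Replacing $\varepsilon$ by $\varepsilon/10$ proves the theorem. ◀

It remains to prove the three lemmas.

▶ **Lemma 19.** *If $H$ is safe, then $\Gamma_H$ has a minimal cut $Z\subseteq Z^*$ that is symmetric.*

**Proof.** For $D\subseteq D^*$, let $R(D)$ be the set of nodes of $\Gamma^+$ reachable from $s$ in $\Gamma_H$ after all switches of $D$ are removed. By Claim 18(a), $R(D^*)$ contains no conflict. Choose a minimal $D\subseteq D^*$ with this property, and put $R=R(D)$.

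Let $Z$ consist of the switches of $D$ whose tails lie in $R$, together with their copies. Removing just $Z$ leaves the same reachable set $R$ in $\Gamma^+$, so $Z$ is a symmetric cut.

By symmetry, it suffices to show that each switch $f=(v_i^{\rm in},v_i^{\rm out})\in Z$ is needed. We find a conflict $\{\xi,\zeta\}$ such that $\zeta\in R$ and $\xi$ is reachable once $f$ is restored. This gives a path $s\leadsto\xi\to\bar\zeta\leadsto t$ avoiding $Z\setminus\{f\}$.

If $v_{i'}^{\rm in}\in R$ for some $i'\ne i$, take the conflict $\{v_i^{\rm out},v_{i'}^{\rm in}\}$.

Otherwise $f$ is the only switch of $v$ with tail in $R$. Call the nodes of $R(D\setminus\{v\})\setminus R$ *new*. Each new node lies in layer $i$ and is reached from $v_i^{\rm out}$ through new nodes, avoiding $Z$. By the minimality of $D$, the set $R(D\setminus\{v\})$ contains a conflict. We are done unless both nodes of this conflict are new. In that case they lie in the same layer, so they come from a demand.

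Project to $G$ the two paths from $v_i^{\rm out}$ to these nodes. Their union contains a demand path, which by (3) contains some $x\in X$. The node $x_i^{\rm out}$ is new. If $x$ belonged to $X_i$, this node would lie in $R$, since $x\notin D^*$. So $x\in X_{i'}$ for some $i'\ne i$. Then $x_{i'}^{\rm in}\in R$, and $\{x_i^{\rm out},x_{i'}^{\rm in}\}$ is the required conflict. ◀

▶ **Lemma 20.** *A run whose rounds are all good has at most $(q+1)^2$ high rounds.*

**Proof.** In a good high round, $P$ contains a path from $S^r(p^\circ)$ to $T^r(p^\circ)$. In $\Gamma$, this path uses no lane arc. It starts at $s$ or the head of an early arc, and ends at $t$ or the tail of a late arc. Since the lanes display $Z$, the set $Z$ is no longer a cut of $\Gamma_H$ after Step 4.

Consider the pairs $(\xi,\zeta)$ where $\xi$ is $s$ or the head of an arc of $Z^*$, and $\zeta$ is $t$ or the tail of an arc of $Z^*$. Call such a pair *linked* if $\Gamma_H-Z^*$ has a path from $\xi$ to $\zeta$. The linked pairs determine which subsets of $Z^*$ are cuts of $\Gamma_H$. A linked pair stays linked as $H$ grows. So each good high round links a new pair, and there are at most $(q+1)^2$ pairs. ◀

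▶ **Lemma 21.** *There is a polynomial-time procedure that, in a good round, finds $p\in\mathcal L$ in which lanes of equal color select switches of the same vertex.*

**Proof.** Let $C_i$ be the set of vertices $u$ for which $u_i^{\rm out}$ is reachable from $s$ in $\Gamma_H-Z$. These sets are disjoint. Indeed, a vertex $u\in C_i\cap C_{i'}$ would make both nodes of the conflict $\{u_i^{\rm out},u_{i'}^{\rm in}\}$ reachable.

Regard each lane as a list of distinct vertices of $G$, reading the lanes of $\Gamma^-$ backward. Suppose that a lane lies in layer $i$ and selects $v$ at $p^\circ$. Then
$$\text{the vertices before }v\text{ lie in }C_i,\text{ and the vertices after }v\text{ do not.}\tag{4}$$
For a lane in $\Gamma^+$, this follows from Definition 11, since a node that reaches $t$ in $\Gamma_H-Z$ is not reachable from $s$. For a lane in $\Gamma^-$, it follows from the symmetry of $H$ and $Z$.

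Call a vertex $v$ *admissible* for a color if it occurs in all lanes of that color, and every two of these lanes satisfy the following.

- If their layers differ, no vertex precedes $v$ in both.
- If their layers agree, no vertex precedes $v$ in one and follows $v$ in the other.

Admissibility can be tested from the lists alone. By (4) and the disjointness of the $C_i$, the vertices selected at $p^\circ$ are admissible. By definition, two lanes of one color list its admissible vertices in opposite orders if their layers differ, and in the same order otherwise.

Return to the original indexing of the lanes. Any two lanes of one color still list the admissible vertices in equal or opposite orders. We extend the 2-CNF formula for $\mathcal L$ as follows. Exclude each inadmissible index $j$ of a lane $a$ by the clause $[p_a\ge j]\Rightarrow[p_a\ge j+1]$. For lanes $a,b$ of one color, and each admissible vertex with indices $j$ and $\ell$ in them, add
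$$[p_a\ge j]\Leftrightarrow[p_b\ge\ell]\quad\text{(equal orders)},\qquad[p_a\ge j]\Leftrightarrow\neg[p_b\ge\ell+1]\quad\text{(opposite orders)}.$$
These clauses say exactly that all lanes of a color select the same admissible vertex. The position $p^\circ$ satisfies the formula, so 2-SAT finds a suitable $p$. ◀

## A Minor-Free Graphs and Hardness of Compression

**Proof of Theorem 6.** Attaching leaves preserves exclusion of a clique minor on at least three vertices. So the graph $G$ of Section 2 excludes a fixed minor.

As in [11], we round with a padded decomposition. By [1], there is a constant $\beta$, depending only on the minor, with the following property. For any nonnegative edge lengths, one can efficiently sample a partition into parts of diameter at most $1/2$ in the shortest-path metric, such that each closed ball of radius $\rho$ is split with probability at most $\beta\rho$.

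Solve (LP), use the lengths $\ell_{uv}=z_{uv}+(y_u+y_v)/2$, and sample such a partition. Let $X$ contain each vertex $v$ for which $y_v\ge1/4$ or the ball of radius $2y_v$ around $v$ is split. Then $\mathbb E|X|\le(4+2\beta)m$. Let $F$ consist of the edges of $G-X$ that join different parts. The two vertices of a demand outside $X$ are at distance more than $3/4$, so $(X,F)$ is a solution.

An edge $uv$ can lie in $F$ only if $\ell_{uv}>2\max(y_u,y_v)$, which implies $\ell_{uv}<2z_{uv}$. Hence $\Pr[uv\in F]\le2\beta z_{uv}$, and $\mathbb E\,w(F)\le2\beta\,\mathsf{Opt}$. By Markov's inequality, with probability at least $1/3$ both $|X|$ and $w(F)$ are at most three times these bounds. Repeat, take the cheapest solution that meets the bound on $|X|$, and apply Theorem 5. A constant number of repetitions of the whole procedure gives success probability $2/3$. ◀

▶ **Proposition 22.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the factor $4+\varepsilon$ in Theorem 5 cannot be replaced by a constant below $2$.*

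**Proof.** Given a graph $Q$, turn its edges into negative edges of weight $2|V(Q)|$. Join a new vertex $x$ to every vertex of $Q$ by a positive edge of weight $1$, and put $m=0$.

In a clustering of cost below $2|V(Q)|$, the vertices outside the cluster of $x$ form a vertex cover, and their number is the cost. Conversely, each vertex cover gives a clustering whose cost is its size. Deleting $x$ and using singleton clusters gives a solution with $k=1$ and $c=0$. An improved Theorem 5 would therefore approximate Vertex Cover within a constant below $2$ in randomized polynomial time, contradicting [13]. ◀
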